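# A SHORT PROOF OF THE ASPLUND–ROCKAFELLAR CRITERIA FOR DIFFERENTIABILITY

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** This note gives a direct proof of the main result of Asplund and Rockafellar [2], which characterizes the differentiability of a weakly lower semicontinuous proper convex function $f$ in two ways. First, $f$ is differentiable at a point exactly when its conjugate $g$ is rotund relative to that point [2, Theorem 1]. Second, if $f$ is bounded above near some point in a topology compatible with the pairing, then $f$ is differentiable exactly at those interior points of its domain where $\partial f$ is continuous [2, Theorem 3]. We prove both statements under the original hypotheses, for arbitrary paired spaces. The applications to gradient homeomorphisms in [2, §5] are not treated.

In [2], the first statement is derived from Moreau's comparison of polars of level sets [8], by way of the bipolar theorem and a support function formula from [10]. The second also uses an equicontinuity theorem and a long proof of the continuity of approximate subdifferentials. The shorter later proofs known to us are set in normed spaces and follow two routes. One constructs a convex modulus of rotundity and conjugates it; see Asplund [1] and Zălinescu [13, Corollary 3.4.4 and Theorem 3.9.1]. The other, descending from Šmulyan [12], selects exact or approximate subgradients at nearby points and controls them by a local Lipschitz constant or a local bound on $\partial f$; see [5], [9], and the proofs of [3, Theorem 4] and [4, Theorem 3.7].

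None of these devices is needed here. Rotundity yields one inequality, (3.2), whose supremum over the dual variable is the definition of differentiability. The fact that the gradient is a subgradient, proved separately in [2], follows from lower semicontinuity. Finally, a second difference of $f$, in (4.2), replaces all local estimates on $\partial f$. The proof of the first statement uses only the definitions. The second also uses three textbook facts, stated in §4, none of which concerns differentiability.

Several steps have precedents. The first estimate in the proof of Theorem 1 is essentially Šmulyan's. Inequality (3.2) is a pointwise form of one half of Moreau's comparison [2, Proposition 3], and its rescaling is familiar from the comparison of the Orlicz and Luxemburg norms. Viewing a subgradient at one point as an approximate subgradient at another is the transportation formula of [7, Chapter XI]. The last step of Theorem 2 is the selection argument of [9, Proposition 2.8]. What we contribute is the shorter route through these steps, including the use of the second difference, which we have not seen in this role.

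**2. Definitions and normalization.** Let $X$ and $Y$ be real vector spaces in separating duality. Fix a family $\mathcal A$ of nonempty weakly bounded subsets of $X$, closed under $A\mapsto -A$, whose union spans $X$. Let $\mathcal T$ be the topology on $Y$ of uniform convergence on the members of $\mathcal A$. It is at least as fine as the weak topology, and the sets

$$\varepsilon A^0=\{v\mid \langle u,v\rangle\le\varepsilon,\ \forall u\in A\},\qquad A\in\mathcal A,\ \varepsilon>0,$$

form a subbase of neighborhoods of $0$.

Let $f$ and $g$ be mutually conjugate proper convex functions on $X$ and $Y$:

$$f(x)=\sup_y\{\langle x,y\rangle-g(y)\},\qquad g(y)=\sup_x\{\langle x,y\rangle-f(x)\}.$$

The set $\partial f(x)$ consists of the $y$ such that $f(x+u)\ge f(x)+\langle u,y\rangle$ for all $u$, or equivalently $f(x)+g(y)=\langle x,y\rangle$.

Following [2], we call $f$ *$\mathcal A$-differentiable at $x$ with gradient $y\in Y$* if $f(x)$ is finite and

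$$[f(x+\lambda u)-f(x)]/\lambda\to\langle u,y\rangle\qquad(\lambda\downarrow0)$$

uniformly for $u$ in each $A\in\mathcal A$. We call $g$ *$\mathcal T$-rotund at $y$ relative to $x$* if $g(y)$ is finite and each $\mathcal T$-neighborhood of $0$ contains, for some $\delta>0$, the set

$$\{v\mid g(y+v)-g(y)-\langle x,v\rangle\le\delta\}.$$

Given $x$ with $f(x)$ finite, and any $y$, put

$$F(u)=f(x+u)-f(x)-\langle u,y\rangle,\qquad G(v)=f(x)+g(y+v)-\langle x,y+v\rangle. \tag{2.1}$$

Then $F(u)+G(v)-\langle u,v\rangle=f(x+u)+g(y+v)-\langle x+u,y+v\rangle$. Hence

$$F(u)=\sup_v\{\langle u,v\rangle-G(v)\}, \tag{2.2}$$

$$y+v\in\partial f(x+u)\iff F(u)+G(v)=\langle u,v\rangle. \tag{2.3}$$

The function $G$ is convex and weakly lower semicontinuous, and (2.2) at $u=0$ gives $\inf G=0$. When $G(0)=0$, we have $F\ge0$ and $G(v)=g(y+v)-g(y)-\langle x,v\rangle$.

**3. Differentiability and rotundity.** We begin with the criterion that needs no topology on $X$.

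**THEOREM 1** ([2, Theorem 1]). *Let $f$ and $g$ be mutually conjugate proper convex functions, and let $x\in X$, $y\in Y$. The following are equivalent:*

(a) *$f$ is $\mathcal A$-differentiable at $x$ with gradient $y$;*

(b) *$g$ is $\mathcal T$-rotund at $y$ relative to $x$.*

*When they hold, $\partial f(x)=\{y\}$.*

**Proof.** Assume (a). Given $A\in\mathcal A$ and $\varepsilon>0$, choose $\lambda>0$ with $F(\lambda u)\le\lambda\varepsilon$ for all $u\in A$. If $G(v)\le\lambda\varepsilon$, then (2.2) gives

$$\langle u,v\rangle\le[F(\lambda u)+G(v)]/\lambda\le2\varepsilon,\qquad\forall u\in A. \tag{3.1}$$

Thus every $\mathcal T$-neighborhood of $0$ contains a set $\{G\le\delta\}$ with $\delta>0$. In particular, a sequence along which $G$ tends to its infimum $0$ converges weakly to $0$. Lower semicontinuity gives $G(0)=0$, and (b) follows.

Assume (b). Since $\mathcal T$ is Hausdorff, $y$ is the unique maximizer of $\langle x,\cdot\rangle-g$. Hence $f(x)$ is finite, $G(0)=0$ and $\partial f(x)=\{y\}$. Given $A\in\mathcal A$ and $\varepsilon>0$, choose $\delta>0$ with $\{G\le\delta\}\subset\varepsilon A^0$. For any $v$ with $G(v)$ finite, let $t=\delta/(\delta+G(v))$. Convexity gives $G(tv)\le tG(v)\le\delta$, so $tv\in\varepsilon A^0$. This says that

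$$\langle u,v\rangle\le\varepsilon+(\varepsilon/\delta)G(v),\qquad\forall u\in A. \tag{3.2}$$

For $u\in A$ and $0<\lambda\le\delta/\varepsilon$, we therefore have $\langle\lambda u,v\rangle-G(v)\le\lambda\varepsilon$. Taking the supremum over $v$ yields $0\le F(\lambda u)\le\lambda\varepsilon$, which proves (a). ∎

The form of the theorem used for well-posed minimization problems follows quickly.

**COROLLARY** ([2, Corollary 5 of Theorem 1]). *In Theorem 1, let $Y$ be a Banach space and $X=Y^*$. Then $f$ has a Fréchet derivative $k\in Y^{**}$ at $x$ if and only if $g$ is norm rotund relative to $x$ at some $y\in Y$. In that case $k=y$.*

**Proof.** Let $\mathcal A$ consist of the unit ball of $X$. By Theorem 1, it suffices to show that a Fréchet derivative $k$ lies in $Y$. Taking $y=0$ in (2.1), we get from (2.2)

$$\|v-k\|\le\sup_{\|u\|\le1}\{F(\lambda u)/\lambda-k(u)\}+G(v)/\lambda,\qquad\forall v\in Y,\ \lambda>0.$$

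The first term is made small by the choice of $\lambda$, and then the second by the choice of $v$. As $Y$ is closed in $Y^{**}$, it contains $k$. ∎

**4. Continuity of the subdifferential.** Let $\mathcal S$ be a locally convex topology on $X$ compatible with the pairing, so that its dual is $Y$. Write $\operatorname{rad}f$ for the set of $x$ such that $(\operatorname{dom}f)-x$ is absorbing, where $\operatorname{dom}f=\{f<+\infty\}$. We use three classical facts, all of which are also used in [2].

(i) A weakly lower semicontinuous proper convex function has a proper conjugate, of which it is in turn the conjugate [6, Chapter I, §§3–4].

(ii) If a proper convex $f$ is bounded above on a nonempty $\mathcal S$-open set, then $\operatorname{rad}f$ is the interior of $\operatorname{dom}f$. At each point $z$ of this interior, $f$ is continuous and $\partial f(z)\ne\emptyset$ [6, Chapter I, §§2, 5]. The subgradient comes from separating $(z,f(z))$ from the interior of the epigraph.

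(iii) Weakly bounded subsets of $X$ are $\mathcal S$-bounded [11, Theorem 3.18].

As in [2], the restriction of $\partial f$ to $\operatorname{rad}f$ is *$(\mathcal S,\mathcal T)$-continuous at $x$* if, for each $\mathcal T$-neighborhood $B$ of $0$,

$$\partial f(x+w)\subset\partial f(x)+B\quad\text{and}\quad\partial f(x)\subset\partial f(x+w)+B \tag{4.1}$$

whenever $x+w\in\operatorname{rad}f$ and $w$ lies in a suitable $\mathcal S$-neighborhood of $0$.

The next proposition supplies one inequality for each direction of the continuity criterion.

**PROPOSITION.** *Let $f$ and $g$ be mutually conjugate proper convex functions, let $f(x)$ be finite, and define $F$ and $G$ by (2.1). If $y+v\in\partial f(x+w)$, then*

$$G(v)\le f(x+2w)-2f(x+w)+f(x), \tag{4.2}$$

$$F(w)\le\langle w,v\rangle. \tag{4.3}$$

**Proof.** By (2.3) and the subgradient inequality from $x+w$ to $x+2w$,

$$F(w)+G(v)=\langle w,v\rangle\le F(2w)-F(w).$$

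So $G(v)\le F(2w)-2F(w)$, which is (4.2). Since $G\ge0$, the equality gives (4.3). ∎

**THEOREM 2** ([2, Theorem 3]). *Let $\mathcal S$ be compatible with the pairing. Let $f$ be a weakly lower semicontinuous proper convex function that is bounded above on a nonempty $\mathcal S$-open set. For $x\in X$, the following are equivalent:*

(a) *$f$ is $\mathcal A$-differentiable at $x$;*

(b) *$x\in\operatorname{rad}f$, and the restriction of $\partial f$ to $\operatorname{rad}f$ is $(\mathcal S,\mathcal T)$-continuous at $x$.*

**Proof.** By (i), the preceding results apply to $f$ and its conjugate.

Assume (a), with gradient $y$. The convex cone generated by $(\operatorname{dom}f)-x$ contains the symmetric spanning set $\bigcup\mathcal A$, so it is all of $X$. Thus $x\in\operatorname{rad}f$. Let $B$ be a symmetric $\mathcal T$-neighborhood of $0$. By Theorem 1, $\partial f(x)=\{y\}$ and $\{G\le\delta\}\subset B$ for some $\delta>0$. By (ii), for all $w$ near $0$ the right side of (4.2) is at most $\delta$ and $\partial f(x+w)$ is nonempty. For such $w$,

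$$\emptyset\ne\partial f(x+w)\subset y+B,$$

which gives both inclusions in (4.1).

Assume (b). By (ii) we may pick $y\in\partial f(x)$, and then $F\ge0$. Fix $A\in\mathcal A$ and $\varepsilon>0$. For each $w$ in some neighborhood $U$ of $0$, the second inclusion in (4.1), with $B=-\varepsilon A^0$, provides $v\in\varepsilon A^0$ such that $y+v\in\partial f(x+w)$. By (iii), $\lambda A\subset U$ for all small $\lambda>0$. For these $\lambda$ and every $u\in A$, inequality (4.3) with $w=\lambda u$ gives $0\le F(\lambda u)\le\lambda\varepsilon$. This proves (a). ∎

**REMARK.** The proof also covers the extension noted after [2, Theorem 3]. For a locally convex $\mathcal S$ that is not compatible with the pairing, the assertions in (ii) about the interior and about continuity remain true. The equivalence therefore still holds at $x\in\operatorname{rad}f$, provided the members of $\mathcal A$ are $\mathcal S$-bounded and $\partial f$ has nonempty values near $x$.
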